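# Stop-and-Stare in Brief: A Short Proof of Optimal Sampling for Influence Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

*Influence Maximization* (IM) is the problem of choosing $k$ nodes of a network whose expected cascade is largest. Nguyen, Thai and Dinh showed that their stop-and-stare algorithms, SSA and D-SSA, find a $(1-1/e-\epsilon)$-approximate solution while staying within constant factors of the type-1 and type-2 minimum sample thresholds.

We give a short proof of these guarantees for the unchanged algorithms. Whenever either algorithm accepts a candidate, it holds a single number that separates the candidate's influence from the target $(1-1/e-\epsilon)\mathrm{OPT}_k$. The lower bound on the thresholds takes one application of the Cauchy–Schwarz inequality. The only concentration result used is the Chernoff bound for binomial variables, and all constants are absolute.

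## 1. Introduction

A viral marketing campaign seeds a few users and relies on them to pass the message on. Kempe et al. [2] modeled the choice of these users as the IM problem. On large networks it is usually solved by *Reverse Influence Sampling* (RIS) [3]: draw random node sets, then greedily pick $k$ nodes that hit many of them. The cost depends on how many sets are drawn.

The algorithms of Nguyen, Thai and Dinh [1] double the sample until a statistical test accepts the greedy solution. The main theorem of [1] says that D-SSA is correct with probability $1-\delta$ and, under mild range conditions, stops within a constant factor of the smallest RIS threshold. A companion result treats SSA, whose error parameters are fixed in advance.

The proof in [1] defines an error term implicitly, as the root of an equation involving the candidate's unknown influence. It bounds that root, compares two pairs of error terms, and finishes with a three-step contradiction. It also draws on martingale inequalities, the sample bound of IMM [5], and a reverse Chernoff bound [11]. SSA receives a separate analysis.

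Our contributions are the following.

- We reduce correctness of both algorithms to one inequality, which we call a *certificate* (Lemma 3). No implicit error terms or comparisons between them are needed.
- We bound the thresholds from below by a direct Cauchy–Schwarz argument (Lemma 5). Termination of both algorithms then follows from one shared estimate (Lemma 4).
- We obtain absolute constants. For SSA, the constant in [1] depends on the error parameters.

**Related works.** Borgs et al. [3] introduced RIS, and TIM [4] and IMM [5] made it practical. Huang et al. [6] found gaps in the conference version of [1], and its authors replied in [7]. We work with the revised arXiv version of [1]. Recent algorithms [15, 16] remove the factor $k$ from the running time, which is a different question from meeting the thresholds.

Several ideas below are borrowed. The plan of bounding a threshold from below and then checking the stopping conditions is that of [1]. Stopping by comparing a lower confidence bound for the candidate with an upper one for the optimum is the design of OPIM-C [8]; our certificate recognizes such a comparison inside the tests of SSA and D-SSA. Lemma 2 is the union bound of [4], with constants fitted to the cap in [1]. The treatment of SSA's estimator follows Dagum et al. [10]. Lemma 5 uses the classical $\chi^2$ change of measure (see [14, Ch. 2]). As advised by Chen [9], we apply tail bounds only at fixed sample sizes.

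**Organization.** Section 2 defines the problem, and Section 3 gives the lemmas common to both algorithms. Sections 4 and 5 treat SSA and D-SSA and can be read independently. Section 6 concludes. The appendix contains all proofs not given in the text.

## 2. Models and Problem Definition

Let $G=(V,E,w)$ be a weighted directed graph with $n$ nodes. We use the live-edge form of the two standard propagation models [2].

- *Independent Cascade.* Each edge $(u,v)$ is live independently with probability $w(u,v)$.
- *Linear Threshold.* Each node $v$ independently makes at most one incoming edge live, choosing $(u,v)$ with probability $w(u,v)$.

The influence $\mathbb I(S)$ is the expected number of nodes reachable from $S$ along live edges.

**Definition 1 (IM).** Given $1\le k\le n$, find a set of $k$ nodes with maximum influence.

Fix an optimal set $S_k^*$, with influence $\mathrm{OPT}_k\ge k$. Let $0<\delta<1$ and $0<\epsilon<1-1/e$; for larger $\epsilon$ the guarantee is vacuous. A set of $k$ nodes is *good* if its influence is at least $(1-1/e-\epsilon)\mathrm{OPT}_k$, and *bad* otherwise.

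**Table 1: Notation.** The last four rows refer to a fixed sample size $N$.

| Notation | Description |
|---|---|
| $\rho,\ \gamma$ | $1-1/e$ and $\rho-\epsilon$ |
| $\mu$ | $\mathrm{OPT}_k/n$ |
| $\hat S_k$ | the greedy solution on the first $N$ samples |
| $p$ | $\mathbb I(\hat S_k)/n$, so that $\hat S_k$ is good iff $p\ge\gamma\mu$ |
| $X,\ Z$ | numbers of these samples hit by $\hat S_k$ and by $S_k^*$ |
| $m$ | $N\mu$ |

## 3. Unified RIS Framework

### 3.1 Preliminaries

A random *reverse reachable (RR) set* consists of the nodes that reach a uniformly random node in a random live-edge graph. A fixed set $S$ hits it exactly when the random node is reachable from $S$. This happens with probability $\mathbb I(S)/n$ [3].

Let $R_1,R_2,\dots$ be independent RR sets. On the first $N$ of them, the greedy algorithm repeatedly adds a node that hits the most sets not yet hit. Its $k$ nodes hit at least $\rho$ times as many sets as any other $k$ nodes [12]. Hence
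$$X\ge\rho Z,\qquad Z\sim\mathrm{Bin}(N,\mu). \tag{1}$$

**Lemma 1 (Chernoff bound [13, Theorem 2.1]).** *If $B$ is binomial with mean at most $u$, and $d>0$, then*
$$\Pr[B\ge u+d]\le e^{-d^2/(2u+2d/3)},\qquad \Pr[B\le \mathbb EB-d]\le e^{-d^2/(2u)}.$$

### 3.2 Check Points and Certificates

Both algorithms use the following quantities from [1], where we round $\Lambda$ up to an integer:
$$N_{\max}=\frac{8\rho n}{k\epsilon^2}\ln\frac{6\binom nk}{\delta},\qquad t_{\max}=\left\lceil\log_2\frac{2N_{\max}\,\epsilon^2}{(2+2\epsilon/3)\ln(3/\delta)}\right\rceil,$$
$$L=\ln\frac{3t_{\max}}{\delta},\qquad \Upsilon(x)=\frac{(2+2x/3)L}{x^2},\qquad \Lambda=\lceil\Upsilon(\epsilon)\rceil .$$

The *check points* are the sizes $N=\Lambda,2\Lambda,4\Lambda,\dots$, up to the first one that is at least $N_{\max}$. SSA starts at $2\Lambda$. In either case there are at most $t_{\max}$ of them.

At each check point the algorithm computes $\hat S_k$ and tests it on RR sets independent of $R_1,\dots,R_N$. It returns $\hat S_k$ if the test accepts or if this check point is the last. We regard every test as defined even when the algorithm has already stopped, so we never condition on reaching a check point.

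Taking $u=y/(1+x)$ and $d=xu$ in Lemma 1 gives, for $x>0$,
$$\mathbb EB\le\frac{y}{1+x}\ \text{ and }\ y\ge(1+x)\Upsilon(x)\quad\Longrightarrow\quad\Pr[B\ge y]\le e^{-L}. \tag{2}$$

The last check point needs no test.

**Lemma 2.** *For fixed $N\ge N_{\max}$, the set $\hat S_k$ is bad with probability at most $\delta/6$.*

**Definition 2 (Certificate).** A number $M>0$ is a *certificate* if
$$X\le\rho\bigl(M-\sqrt{2LM}\bigr).$$

A certificate is an upper confidence bound for $m$. If $\gamma M$ is also a lower confidence bound for $Np$, then $\gamma m\le\gamma M\le Np$ and the candidate is good.

**Lemma 3.** *Suppose that each acceptance comes with a certificate $M$, and that at each check point*
$$\Pr[\text{the test accepts and }\gamma M>Np]\le e^{-L}. \tag{3}$$
*Then the output is good with probability at least $1-\delta$.*

*Proof.* If a certificate has $M<m$, then (1) gives
$$0\le Z\le M\bigl(1-\sqrt{2L/M}\bigr)\le m\bigl(1-\sqrt{2L/m}\bigr)=m-\sqrt{2Lm}.$$
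By Lemma 1 this has probability at most $e^{-L}$. Outside this event and the one in (3), an accepted candidate satisfies $\gamma m\le\gamma M\le Np$. Summing over the check points and adding Lemma 2, the failure probability is at most $2t_{\max}e^{-L}+\delta/6<\delta$. ∎

### 3.3 Two Types of Minimum Thresholds

Call $\epsilon_a>0$ and $\epsilon_b,\delta_a,\delta_b\in(0,1)$ *admissible* if $\delta_a+\delta_b\le\delta$ and $\rho(\epsilon_a+\epsilon_b)/(1+\epsilon_a)\le\epsilon$. The second condition rearranges to
$$\gamma(1+\epsilon_a)\le\rho(1-\epsilon_b). \tag{4}$$

**Definition 3 (Thresholds [1]).** A positive integer $T$ is an *RIS threshold* for these parameters if, for every $N\ge T$,
$$\Pr[X>(1+\epsilon_a)Np]\le\delta_a,\qquad \Pr[Z<(1-\epsilon_b)m]\le\delta_b. \tag{5}$$
The least such $T$ is the *type-1 minimum threshold* $N^{(1)}_{\min}(\epsilon_a,\epsilon_b,\delta_a,\delta_b)$. Its minimum over admissible parameters with equality in both constraints is the *type-2 minimum threshold* $N^{(2)}_{\min}(\epsilon,\delta)$.

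**Range conditions.** As in [1], the sample bounds assume $\mathrm{OPT}_k\le n/2$, $\epsilon\le1/4$, and small $\delta$. There, smallness is expressed asymptotically as $1/\delta=\Omega(n)$. We use only
$$\delta\le\min\{10^{-4},\,1/\log_2n\},$$
which follows from it for all large $n$. The approximation guarantees need none of these conditions.

**Lemma 4.** *Assume the range conditions. Let $T$ be an RIS threshold for admissible parameters, and put $\eta=\epsilon_b/4$. Let $N$ be the first size in the algorithm's doubling sequence with $N\ge2^{13}T$. Then*
$$\eta<\min\{1/10,\ \epsilon/2\},\qquad(1+\epsilon)\epsilon^2\Lambda\le3L,\qquad N\le2^{14}T. \tag{6}$$
*Moreover, with probability at least $1-\delta$,*
$$\min\{X,\,Np\}\ge4L/\eta^2\qquad\text{and}\qquad\gamma X\le\rho(1-4\eta)Np. \tag{7}$$

If this $N$ lies beyond the last check point, the algorithm stops before reaching it. So to bound the sample size it suffices to show that the test accepts at $N$.

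## 4. Stop-and-Stare Algorithm (SSA)

### 4.1 SSA Algorithm

SSA takes parameters $\epsilon_1,\epsilon_2,\epsilon_3\in(0,1)$. The constraint imposed on them in [1] rearranges to
$$\gamma(1+\epsilon_1)(1+\epsilon_2)\le\rho(1-\epsilon_3). \tag{8}$$
Set
$$\Lambda_2=1+(1+\epsilon_2)\Upsilon(\epsilon_2),\qquad T_{\max}=2N\,\frac{1+\epsilon_2}{1-\epsilon_2}\,\frac{\epsilon_3^2}{\epsilon_2^2}.$$
In a fresh stream of RR sets, let $\tau$ be the first time at which $\hat S_k$ has at least $\Lambda_2$ hits, and put $\tilde p=\Lambda_2/\tau$. At most $T_{\max}$ sets of this stream are drawn. The test accepts when both conditions hold:

- **(C1)** $X\ge(1+\epsilon_1)(1+\epsilon_2)\Upsilon(\epsilon_3)$.
- **(C2)** $\tau\le T_{\max}$ and $X\le(1+\epsilon_1)N\tilde p$.

### 4.2 Approximation Guarantee

The certificate is $M=N\tilde p/(\gamma(1+\epsilon_2))$.

**Theorem 1.** *With probability at least $1-\delta$, SSA returns a $(1-1/e-\epsilon)$-approximate solution.*

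### 4.3 Achieving the Type-1 Minimum Threshold

**Theorem 2.** *Assume the range conditions. For all admissible $\epsilon_a,\epsilon_b,\delta_a,\delta_b$, there are $\epsilon_1,\epsilon_2,\epsilon_3$ satisfying (8) with equality such that, with probability at least $1-2\delta$, SSA draws at most $2^{17}N^{(1)}_{\min}(\epsilon_a,\epsilon_b,\delta_a,\delta_b)$ RR sets.*

## 5. Dynamic Stop-and-Stare Algorithm (D-SSA)

D-SSA works on a single stream. At check point $N$ it counts the number $Y$ of sets among $R_{N+1},\dots,R_{2N}$ that $\hat S_k$ hits. Given $R_1,\dots,R_N$, we have $Y\sim\mathrm{Bin}(N,p)$.

Substituting $N=2^{t-1}\Lambda$ and the influence estimate $nY/N$ into the formulas of [1], the dynamic parameters become
$$\epsilon_1=\frac XY-1,\qquad \epsilon_2=\epsilon\sqrt{\frac{(1+\epsilon)\Lambda}{Y}},\qquad \epsilon_3=\epsilon_2\sqrt{\frac{\gamma}{1+\epsilon/3}} .$$
The test accepts when both conditions hold:

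- **(D1)** $Y\ge1+(1+\epsilon)\Lambda$.
- **(D2)** $\gamma(\epsilon_1+\epsilon_2+\epsilon_1\epsilon_2)+\rho\epsilon_3\le\epsilon$.

Adding $\gamma$ to both sides shows that (D2) is equivalent to
$$\gamma(1+\epsilon_2)X\le\rho(1-\epsilon_3)Y. \tag{9}$$

### 5.1 Approximation Guarantee

The certificate is $M=Y/(\gamma(1+\epsilon_2))$, which can be read off from (9).

**Theorem 3.** *With probability at least $1-\delta$, D-SSA returns a $(1-1/e-\epsilon)$-approximate solution.*

### 5.2 Achieving the Type-2 Minimum Threshold

**Theorem 4.** *Assume the range conditions. With probability at least $1-2\delta$, D-SSA draws at most $2^{15}N^{(2)}_{\min}(\epsilon,\delta)$ RR sets.*

Theorems 3 and 4 together are the main theorem of [1].

## 6. Conclusion

Both stop-and-stare tests are correct for the same reason: acceptance yields a number $M$ with $\gamma m\le\gamma M\le Np$, except on two binomial tail events. Both are efficient because any RIS threshold is already large enough, up to a constant factor, to make the error terms of the test smaller than $\epsilon_b/4$. We have not tried to optimize the constants.

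## Appendix

### Tightness of Chernoff's Bound

A threshold must work at every larger sample size. So, to bound it from below, we need only exhibit one size at which it fails.

**Lemma 5.** *Let $0<\mu\le1/2$, $0<b<1/2$ and $0<\delta\le10^{-4}$. If $\Pr[\mathrm{Bin}(N,\mu)<(1-b)N\mu]\le\delta$ for all $N\ge T$, then*
$$b^2\mu T\ge\tfrac1{16}\ln(1/\delta).$$

*Proof.* Let $s=\frac1{16}\ln(1/\delta)>1/2$. Take $N=\lceil s/(b^2\mu)\rceil$ and $m=N\mu$, so that $s\le b^2m\le s+1/8$.

Let $P$ and $Q$ be the laws of $N$ independent bits with means $\mu$ and $(1-2b)\mu$, respectively. Let $A$ be the event that fewer than $(1-b)m$ bits equal one. Lemma 1 with $u=(1-2b)m$ and $d=bm$ gives $Q(A)\ge1-e^{-b^2m/2}>1/5$. By Cauchy–Schwarz,
$$\frac1{25}<Q(A)^2\le P(A)\sum_{\omega\in\{0,1\}^N}\frac{Q(\omega)^2}{P(\omega)}=P(A)\Bigl(1+\frac{4b^2\mu}{1-\mu}\Bigr)^{N}\le P(A)\,e^{8s+1}.$$
Since $e^{8s}=1/\sqrt\delta$, we get $P(A)>\sqrt\delta/(25e)>\delta$. Hence $T>N\ge s/(b^2\mu)$. ∎

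### Proof of Lemma 2

If $\hat S_k$ is bad, then by (1) either $Z\le m-\epsilon m/(2\rho)$, or some bad set hits at least $\gamma m+\epsilon m/2$ samples. A fixed bad set has expected hit count at most $\gamma m$. By Lemma 1, each of these at most $\binom nk$ events has probability at most $e^{-\epsilon^2m/(8\rho)}$. Since $m\ge N_{\max}k/n$, this is at most $\delta/(6\binom nk)$. ∎

### Proof of Lemma 4

We have $3/8<\gamma<\rho$, and (4) gives $\epsilon_b\le\epsilon/\rho<2/5$. The bounds on $\eta$ follow. Since $\epsilon\le1/4$ and $L>1$,
$$(1+\epsilon)\epsilon^2\Lambda\le(1+\epsilon)\bigl((2+2\epsilon/3)L+\epsilon^2\bigr)\le3L.$$

The argument of $\log_2$ in $t_{\max}$ is at most $8\rho n(1+\ln 2n)\le16n^2$. Thus $3t_{\max}\le6\log_2n+15\le\delta^{-2}$, so $L\le3\ln(1/\delta)$. Lemma 5 now gives $\epsilon_b^2\mu T\ge L/48$, and therefore
$$\gamma m\ge2^{13}\gamma\mu T\ge4L/\eta^2 .$$
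In particular $2^{13}T\ge4L/\eta^2\ge\Lambda$. The doubling sequence starts at $\Lambda$ or $2\Lambda$, so $N\le2^{14}T$.

With probability at least $1-\delta$, neither event in (5) occurs. Then (1) and (4) give
$$(1+\epsilon_a)Np\ge X\ge\rho(1-\epsilon_b)m\ge(1+\epsilon_a)\gamma m .$$
So both $X$ and $Np$ are at least $\gamma m\ge4L/\eta^2$. Also $\gamma X\le\gamma(1+\epsilon_a)Np\le\rho(1-\epsilon_b)Np$. ∎

### Proof of Theorem 1

We apply Lemma 3 with $M=N\tilde p/(\gamma(1+\epsilon_2))$. On acceptance, (C2) and (8) give $X\le\rho(1-\epsilon_3)M$. By (C1), $M\ge X\ge2L/\epsilon_3^2$. Hence $\epsilon_3M\ge\sqrt{2LM}$, and $M$ is a certificate.

For (3), condition on $R_1,\dots,R_N$. If $\gamma M>Np$, then $\tau\le K:=\lfloor\Lambda_2/((1+\epsilon_2)p)\rfloor$. So the first $K$ fresh sets give at least $\Lambda_2$ hits, although their expected number is at most $\Lambda_2/(1+\epsilon_2)$. By (2), this has probability at most $e^{-L}$. ∎

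### Proof of Theorem 2

Apply Lemma 4 with $T=N^{(1)}_{\min}$, and set
$$\epsilon_2=\epsilon_3=\eta,\qquad1+\epsilon_1=\frac{\rho(1-\eta)}{\gamma(1+\eta)}.$$
Then (8) holds with equality. Also $0<\epsilon_1<1$, because $(1-\eta)/(1+\eta)>1-4\eta\ge\gamma/\rho$ and $\rho/\gamma<2$. Condition on $R_1,\dots,R_N$ satisfying (7).

*Condition C1.* Its right side is $(\rho/\gamma)(1-\eta)\Upsilon(\eta)\le4L/\eta^2\le X$.

*Condition C2.* We have $2L/\eta^2\le\Lambda_2\le3L/\eta^2$. Let $K=\lceil\Lambda_2/((1-\eta)p)\rceil$. Since $\eta\Lambda_2\ge1$,
$$Kp\le\frac{\Lambda_2}{1-\eta}+1\le\frac{\Lambda_2}{1-2\eta}\le\frac{4L}{\eta^2}\le Np,$$
so $K\le N\le T_{\max}$. By Lemma 1, except with probability $e^{-L}$, the first $K$ fresh sets give at least $(1-\eta)Kp\ge\Lambda_2$ hits. Then $\tau\le K$ and $\tilde p\ge(1-2\eta)p$, whence
$$(1+\epsilon_1)N\tilde p\ge\frac{\rho(1-\eta)(1-2\eta)}{\gamma(1+\eta)}Np\ge\frac\rho\gamma(1-4\eta)Np\ge X .$$

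Thus SSA stops by size $N$ with probability at least $1-\delta-e^{-L}\ge1-2\delta$. The check points up to $N$ sum to at most $2N$. So the total number of RR sets is at most $N+4N\frac{1+\eta}{1-\eta}\le6N\le2^{17}T$. ∎

### Proof of Theorem 3

We apply Lemma 3 with $M=Y/(\gamma(1+\epsilon_2))$. On acceptance, (9) says that $X\le\rho(1-\epsilon_3)M$, and (D1) gives $\epsilon_2\le\epsilon$. Therefore
$$\epsilon_3^2M=\frac{1+\epsilon}{1+\epsilon_2}\cdot\frac{\epsilon^2\Lambda}{1+\epsilon/3}\ge2L,$$
and $M$ is a certificate.

For (3), condition on $R_1,\dots,R_N$, and write $\epsilon_2(Y)$ to show the dependence on $Y$. Let $y$ be the least integer with
$$y\ge(1+\epsilon)\Lambda\qquad\text{and}\qquad y>(1+\epsilon_2(y))Np.$$
Acceptance with $\gamma M>Np$ forces $Y\ge y$. Put $x=\epsilon_2(y)\le\epsilon$. Then $\mathbb EY=Np\le y/(1+x)$, and
$$x^2y=(1+\epsilon)\epsilon^2\Lambda\ge(1+x)(2+2x/3)L .$$
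So (2) gives $\Pr[Y\ge y]\le e^{-L}$. ∎

### Proof of Theorem 4

Apply Lemma 4 with $T=N^{(2)}_{\min}$ and parameters attaining this minimum. Condition on $R_1,\dots,R_N$ satisfying (7). By Lemma 1, except with probability $e^{-L}$,
$$Y\ge(1-\eta)Np\ge3L/\eta^2\ge(1+\epsilon)\Lambda\,\epsilon^2/\eta^2 ,$$
where the last two steps use (6) and (7).

*Condition D1.* Since $\eta<\epsilon/2$, we get $Y\ge4(1+\epsilon)\Lambda\ge1+(1+\epsilon)\Lambda$.

*Condition D2.* The same bound on $Y$ gives $\epsilon_3\le\epsilon_2\le\eta$. Hence
$$\gamma(1+\epsilon_2)X\le\rho(1+\eta)(1-4\eta)Np\le\rho(1-\eta)^2Np\le\rho(1-\epsilon_3)Y,$$
which is (9).

So with probability at least $1-\delta-e^{-L}\ge1-2\delta$, D-SSA stops after drawing at most $2N\le2^{15}T$ RR sets. ∎
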